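# SHARP STEPSIZE BOUNDS FOR THE GRADIENT PROJECTION METHOD WITH EXACT STEPSIZE RULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gradient projection method for solvable convex problems in $R^n$ when the $k$-th stepsize is an exact minimizer over $[0,c_k]$, where $\{c_k\}$ is positive and nondecreasing. Xiu, Wang and Kong proved that the iterates converge if the gradient is Lipschitz continuous and $c_k$ is constant. We show that the iterates converge on all problems with Lipschitz gradient if and only if $c_k=O(\sqrt k)$. For $0<\nu<1$ and $c_k=c(k+1)^s$ with $s\ge0$, they converge on all problems with $\nu$-Hölder gradient if and only if $s<\nu(3\nu-1)/(3\nu+1)$. In particular, a constant bound suffices exactly when $\nu>1/3$. The counterexamples are unconstrained, and each of their line searches has a unique solution.

*Mathematics subject classification:* 90C25, 90C30, 65K05.

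*Key words:* Gradient projection method, Exact stepsize rule, Unbounded stepsizes, Hölder continuous gradient, Full convergence.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex, and let $f$ be continuously differentiable on $\Omega$. Our subject is the problem

$$\min\{f(x)\mid x\in\Omega\},\tag{1}$$

with solution set $\Omega^*$ and optimal value $f^*$. Given $\nu\in(0,1]$, we say that (1) belongs to the class $\mathcal P_\nu$ if $f$ is convex on $\Omega$, $\Omega^*\ne\emptyset$, and for some $L>0$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu,\qquad\forall x,y\in\Omega.\tag{2}$$

The dimension $n$ is arbitrary, and neither $\Omega$ nor $\Omega^*$ needs to be bounded.

Write $P$ for the Euclidean projection onto $\Omega$. From $x^0\in\Omega$, the gradient projection method of Goldstein [5] and Levitin and Polyak [11] computes

$$x^{k+1}=x^k(\alpha_k),\qquad x^k(\alpha):=P[x^k-\alpha\nabla f(x^k)].\tag{3}$$

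We use the exact stepsize rule with prescribed bounds $0<c_0\le c_1\le\cdots$, that is,

$$\alpha_k\in\arg\min\{f(x^k(\alpha))\mid\alpha\in[0,c_k]\}.\tag{4}$$

With Armijo stepsizes, the whole sequence converges on solvable convex problems as soon as the gradient is continuous; see [3, 10] for $\Omega=R^n$ and [8, 14] for general $\Omega$. Exact stepsizes are attractive because they allow long moves [7], but they behave differently. With no bound on the stepsize, Gonzaga [6] found a continuously differentiable convex function for which the iterates have four accumulation points. Bolte and Pauwels [2] later obtained nonconvergence in the plane for convex functions of any finite order of smoothness.

On the positive side, Xiu, Wang and Kong [15, Theorem 3.3] proved convergence to a solution on $\mathcal P_1$ when $c_k$ is constant. These results do not say how fast the bound may grow, or how much smoothness is needed when a bound is present.

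We answer both questions in terms of the exponent

$$\beta=\beta(\nu):=\frac{\nu(3\nu-1)}{3\nu+1}.$$

Note that $\beta(1/3)=0$ and $\beta(1)=1/2$. The following is proved in Section 3.

* The method converges on all of $\mathcal P_1$ if and only if $c_k=O(\sqrt k)$. No relation between $L$ and the implied constant is required.
* For $1/3<\nu<1$, the method converges on all of $\mathcal P_\nu$ under a summability condition that allows $c_k=O(k^\beta/\ln k)$.
* For $0<\nu<1$, the method fails to converge on some problem of $\mathcal P_\nu$ unless $c_k=o(k^\beta)$.

Thus both the stepsize hypothesis and the smoothness hypothesis of [15, Theorem 3.3] are relaxed, and for power bounds the trade-off between them is determined completely.

As in [3, 8, 15], our convergence proofs end with a quasi-Fejér argument. The difficulty is to show that the errors in that argument are summable. At the critical rate $c_k=O(\sqrt k)$ we do this by a packing estimate in $R^n$.

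## 2. Some Lemmas

Throughout, we put

$$p=1+\frac1\nu,\qquad q=1+\frac p2,\qquad\mu=\frac{(1+\nu)(3\nu-1)}{2\nu},\qquad\Gamma=\limsup_{k\to\infty}\frac{c_k}{k^\beta}.$$

Direct computation gives

$$\beta=\nu-\frac1q,\qquad\beta q=\nu\Big(2-\frac p2\Big),\qquad\mu=p\beta q=(1+\nu)\Big(2-\frac p2\Big).\tag{5}$$

We have $p,q\ge2$. Moreover, $\mu\le0$ for $\nu\le1/3$, and $0<\mu<2$ for $1/3<\nu<1$. The letter $C$ denotes positive constants that may change from line to line and do not depend on running indices.

In the first two lemmas, problem (1) belongs to $\mathcal P_\nu$ and $\{x^k\}$ is generated by (3) and (4). We write

$$g^k=\nabla f(x^k),\quad\Delta_k=f(x^k)-f^*,\quad\delta_k=\Delta_k-\Delta_{k+1},\quad D_k=\langle g^k,x^k-x^{k+1}\rangle.$$

Clearly $0\le\delta_k\le\Delta_0$. If an iterate is optimal, then the sequence is constant from there on. In the convergence analysis we therefore assume that $\Delta_k>0$ for all $k$.

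**Lemma 2.1.** *There are constants $C_0$ and $C$ such that for all $k$ and all $y\in\Omega$,*

(i) $\langle g^k,x^k-y\rangle\le C_0\max\{\delta_k,\ \delta_k^{1/p}\|x^k-y\|\}$;

(ii) $0\le D_k\le Cc_k\delta_k^{2/p}$;

(iii) $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+2\alpha_k\big(D_k+f(y)-f(x^k)\big)$.

*Proof.* Let $\Phi(t)=Lt^{1+\nu}/(1+\nu)+t^2/(2c_0)$, and let $\bar y$ minimize $\langle g^k,y-x^k\rangle+\Phi(\|y-x^k\|)$ over $y\in\Omega$. If $\bar y\neq x^k$, the optimality condition says that $\bar y=x^k(\alpha)$ with $1/\alpha=L\|\bar y-x^k\|^{\nu-1}+1/c_0$. Otherwise $\bar y=x^k(0)$. In both cases the stepsize lies in $[0,c_0]$, so (4) and (2) give

$$f(x^{k+1})\le f(\bar y)\le f(x^k)+\langle g^k,\bar y-x^k\rangle+\Phi(\|\bar y-x^k\|).$$

By the minimality of $\bar y$,

$$\langle g^k,x^k-y\rangle\le\delta_k+\Phi(\|y-x^k\|),\qquad\forall y\in\Omega.\tag{6}$$

If $\delta_k=0$, then (i) follows by applying (6) to $x^k+t(y-x^k)$, dividing by $t$ and letting $t\downarrow0$. If $\delta_k>0$, put $\rho=\delta_k^{1/(1+\nu)}$. Since $\delta_k\le\Delta_0$, we have $\delta_k+\Phi(\rho)\le C_0\delta_k$ for a constant $C_0$. This proves (i) when $\|y-x^k\|\le\rho$. For any other $y$, apply (6) to the point of $[x^k,y]$ at distance $\rho$ from $x^k$, and use $\delta_k/\rho=\delta_k^{1/p}$.

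The projection in (3) satisfies

$$\langle x^{k+1}-x^k+\alpha_kg^k,\ y-x^{k+1}\rangle\ge0,\qquad\forall y\in\Omega.\tag{7}$$

Taking $y=x^k$ shows that $D_k\ge0$ and $\|x^{k+1}-x^k\|^2\le c_kD_k$. Then (i) with $y=x^{k+1}$ gives $D_k\le\max\{C_0\delta_k,\ C_0^2c_k\delta_k^{2/p}\}$. This implies (ii), because $2/p\le1$, $\delta_k\le\Delta_0$ and $c_k\ge c_0$.

Finally, (7) yields

$$\|x^{k+1}-y\|^2-\|x^k-y\|^2\le2\langle x^{k+1}-x^k,x^{k+1}-y\rangle\le2\alpha_k\big(D_k+\langle g^k,y-x^k\rangle\big),$$

and (iii) follows from convexity. □

The next lemma combines two standard arguments, a recursion for the values and quasi-Fejér convergence.

**Lemma 2.2.** (i) *Let $x^*\in\Omega^*$ and $R_k=1+\max_{i\le k}\|x^i-x^*\|$. Then $\Delta_k\le CR_k^{1+\nu}k^{-\nu}$ for $k\ge1$.*

(ii) *Suppose that $e_k\ge0$, $\sum_ke_k<\infty$, and $\|x^{k+1}-y\|^2\le\|x^k-y\|^2+e_k$ for all $k$ and all $y\in\Omega^*$. Then $\{x^k\}$ converges to a point of $\Omega^*$, and $\Delta_k=o(k^{-\nu})$.*

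*Proof.* Put $\zeta_i=C_0\max\{\delta_i^{1-1/p},\|x^i-x^*\|\}$. Convexity and Lemma 2.1 (i) give $\Delta_i\le\zeta_i\delta_i^{1/p}$. Since $t\mapsto t^{-1/\nu}$ is convex,

$$\Delta_{i+1}^{-1/\nu}-\Delta_i^{-1/\nu}\ge\nu^{-1}\Delta_i^{-p}\delta_i\ge\zeta_i^{-p}.\tag{8}$$

Summing over $i<k$ and using $\zeta_i\le CR_k$ proves (i).

Under the hypothesis of (ii), $\|x^k-y\|$ has a finite limit for each $y\in\Omega^*$. Hence $\{x^k\}$ is bounded, and $\Delta_k\to0$ by (i). An accumulation point $x^\infty$ therefore lies in $\Omega^*$, and the limit of $\|x^k-x^\infty\|$ must be zero. With $x^*=x^\infty$ we have $\zeta_i\to0$, so (8) gives $\Delta_k^{-1/\nu}/k\to\infty$. □

The following packing estimate is the key to the critical case. The idea of following the convex hull of the future points comes from the theory of self-contracted curves [4, 12]. Here the distances to a future point need not decrease; only the total variation of their squares is controlled.

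**Lemma 2.3.** *Let $h>0$ and $V\ge h^2$. Suppose that $w^1,\dots,w^M\in R^n$ have pairwise distances at least $h$, and that*

$$\sum_{i<m}\Big|\,\|w^{i+1}-w^m\|^2-\|w^i-w^m\|^2\Big|\le V,\qquad m=1,\dots,M.\tag{9}$$

*Then $M\le C(V/h^2)^{1-\eta}$, where $\eta=\frac14(2n)^{-n}$ and $C$ depends only on $n$.*

*Proof.* We may assume that $h=1$ and $w^M=0$. Then $\|w^i\|^2\le V$ by (9). Let $Q_b=\operatorname{conv}\{\pm w^l\mid l\ge b\}$. The identity $2\langle w^i,w^l\rangle=\|w^i-w^M\|^2+\|w^l\|^2-\|w^i-w^l\|^2$, together with (9) and convexity, shows that

$$\sum_{i<b}|\langle w^{i+1}-w^i,w\rangle|\le V,\qquad\forall w\in Q_b.\tag{10}$$

John's theorem [9] says that a symmetric convex body in $R^d$ lies between a centered ellipsoid and its dilate by $\sqrt d$. Applied in the span of $Q_b$, it gives an orthonormal basis $e_1,\dots,e_n$ of $R^n$ and numbers $\omega_1,\dots,\omega_n\ge0$, depending on $b$, such that

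$$\omega_se_s\in Q_b,\qquad|\langle w,e_s\rangle|\le\sqrt n\,\omega_s\quad\forall w\in Q_b.$$

Put $A=2\,n!\,n^{n/2}$. Given $b$, let $a\le b$ be the smallest index such that

$$|\langle w^i,e_s\rangle|\le A(1+\omega_s)\qquad\text{for all }a\le i\le b,\ 1\le s\le n.\tag{11}$$

Starting from $b=M$ and repeating with $a-1$ in place of $b$, we partition $\{1,\dots,M\}$ into intervals $[a,b]$.

We first count the intervals. Let $\mathbb B$ be the unit ball. The volume of $Q_b+\mathbb B$ is at most $(2\sqrt n)^n\prod_s(1+\omega_s)$. If $a>1$, then $w^{a-1}$ violates (11) for some index $s_0$. The set $Q_{a-1}+\mathbb B$ contains $\pm w^{a-1}$ and the points $\pm(1+\omega_s)e_s$, $s\ne s_0$. Hence

$$\operatorname{vol}(Q_{a-1}+\mathbb B)\ge\frac{2^n}{n!}A\prod_s(1+\omega_s)\ge2\operatorname{vol}(Q_b+\mathbb B).$$

All these sets lie between $\mathbb B$ and $(1+\sqrt V)\mathbb B$. So there are at most $1+n\log_2(1+\sqrt V)$ intervals.

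We next count the indices in one interval $[a,b]$. Let $\Lambda_t=V^{(2n)^{-t}}$. One of the $n+1$ disjoint sets $(\Lambda_{t+1},\Lambda_t]$, $0\le t\le n$, contains no $\omega_s$. Thus there is $\Lambda\in[V^{4\eta},V]$ such that each $\omega_s$ is either greater than $\Lambda$ or at most $\Lambda^{1/(2n)}$. By (10), the nondecreasing function

$$\psi(i)=\sum_{a\le l<i}\ \sum_{s:\,\omega_s>\Lambda}|\langle w^{l+1}-w^l,e_s\rangle|,\qquad a\le i\le b,$$

takes values in $[0,nV/\Lambda]$. Grouping the indices by the integer part of $\psi(i)$ produces at most $(n+1)V/\Lambda$ groups.

Within a group, each coordinate with $\omega_s>\Lambda$ varies by at most $1$. The other coordinates have absolute value at most $2A\Lambda^{1/(2n)}$ by (11). The points of a group are therefore $1$-separated points of a cube of side $4A\Lambda^{1/(2n)}$, and there are at most $C\Lambda^{1/2}$ of them. Consequently $[a,b]$ has at most $CV\Lambda^{-1/2}\le CV^{1-2\eta}$ elements. Multiplying by the number of intervals proves the lemma. □

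The last two lemmas prepare the counterexamples. The first is a variant of the convex extension theorem of Azagra, Le Gruyer and Mudarra [1], with a uniqueness property added. We prove it by conjugation, as is done for Lipschitz gradients in [13].

**Lemma 2.4.** *Let $\{x^k\}\subset R^n$ be bounded, let $\gamma^k\to0$ in $R^n$, and let $\varphi_k$ decrease strictly to $0$. Suppose that for some $\kappa_0>0$,*

$$E_{kl}:=\varphi_l-\varphi_k-\langle\gamma^k,x^l-x^k\rangle\ge\kappa_0\|\gamma^k-\gamma^l\|^p,\qquad\forall k,l.\tag{12}$$

*Then there is a convex function $f$ satisfying (2) on $R^n$ such that, for every $k$, the equation $\nabla f(x)=(1+2\varphi_k)\gamma^k$ has the unique solution $x=x^k$. Every accumulation point of $\{x^k\}$ minimizes $f$.*

*Proof.* Set $F_k=\varphi_k+\varphi_k^2$ and $G^k=(1+2\varphi_k)\gamma^k$. Then

$$\tilde E_{kl}:=F_l-F_k-\langle G^k,x^l-x^k\rangle=(\varphi_l-\varphi_k)^2+(1+2\varphi_k)E_{kl}.$$

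The data are bounded and $p\ge2$, so $\|G^k-G^l\|^p\le C\big(\|\gamma^k-\gamma^l\|^p+(\varphi_k-\varphi_l)^2\big)$. Choose $\kappa>0$ with $\kappa\|G^k-G^l\|^p\le\tilde E_{kl}/2$ for all $k,l$, and define

$$H_l(g)=\langle g,x^l\rangle-F_l+\kappa\|g-G^l\|^p,\qquad H=\sup_lH_l.$$

The function $H$ is finite and convex. For fixed $k$ we have $H_k(G^k)-H_l(G^k)\ge(\varphi_l-\varphi_k)^2/2$, which is bounded away from zero over $l\ne k$. The $H_l$ have a common Lipschitz constant on each bounded set. Hence $H=H_k$ near $G^k$, and $\partial H(G^k)=\{x^k\}$.

Since $H$ grows superlinearly, its conjugate $f=H^*$ is finite, and $g\in\partial f(x)$ if and only if $x\in\partial H(g)$. For $p\ge2$ the parallelogram law implies $\|\frac{a+b}2\|^p+\|\frac{a-b}2\|^p\le\frac12(\|a\|^p+\|b\|^p)$. Therefore

$$H\Big(\frac{g+g'}2\Big)\le\frac{H(g)+H(g')}2-\kappa2^{-p}\|g-g'\|^p.$$

If $g\in\partial f(x)$ and $g'\in\partial f(x')$, the subgradient inequalities for $H$ at $g$ and $g'$ now give

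$$\kappa2^{2-p}\|g-g'\|^p\le\langle x-x',g-g'\rangle.$$

So $\partial f$ is single-valued and $\nu$-Hölder continuous. The assertion about $x^k$ follows from $\partial H(G^k)=\{x^k\}$, and the last assertion follows from $G^k\to0$. □

We now show that exact searches can be steered through a prescribed sequence of points.

**Lemma 2.5.** *Let $\{A_j\}_{j\ge1}\subset R^d$ be bounded, let $\theta_j\in R^d$ be unit vectors, and let $h_j\in(0,1]$. Put*

$$B_j=A_j-h_j\theta_j,\quad v_j=B_j-A_{j+1},\quad\rho_j=\|v_j\|,\quad Y_j=\operatorname{conv}\{A_l,B_l\mid l>j\}.$$

*Suppose that, with a constant $b\ge2$,*

(a) $\langle\theta_j,y-B_j\rangle\le-2h_j$ *for all $j$ and $y\in Y_j$;*

(b) $\langle v_j,y-A_{j+1}\rangle\le(b/2-1)\rho_j^2$ *for all $j$ and $y\in Y_j$;*

(c) *either $\Gamma=\infty$, or $\Gamma>0$ and $\sup_j\rho_j^2h_j^{-\mu}<\infty$.*

*Then there are a problem in $\mathcal P_\nu$ with $\Omega=R^{d+3}$ and a bounded sequence $\{x^k\}$, generated by (3) and (4), whose first $d$ coordinates contain $\{A_j\}$ as a subsequence. Each $\alpha_k$ is the unique minimizer of $f(x^k(\alpha))$ over $\alpha\in R$.*

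*Proof.* Write $x=(y,z,u,t)\in R^d\times R\times R\times R$. We build the data of Lemma 2.4 in stages. Stage $j$ first uses up many iterations in short steps, moving $y$ from $A_j$ to $B_j$ while the bound $c_k$ grows. It then takes $y$ to $A_{j+1}$ by a zigzag in $u$. Steps in $t$ are inserted to keep consecutive gradients orthogonal.

*Step 1: the parameters of a stage.* We drop the index $j$ and write $A'=A_{j+1}$. By (a), $\rho\ge2h$. The stage starts at a point $(A,0,\bar u,\bar t)$, where $\bar u=\bar t=0$ in the first stage.

For a large even integer $K$, let $N=2M+1$ be the least odd integer not smaller than $N_*:=(K(\rho/h)^p)^{1/q}$, and put

$$\varepsilon=h^{1+\nu}K^{-\nu},\qquad\sigma=\frac1N,\qquad\tau=\frac{1-3\sigma}{K+1},\qquad r=\rho\sqrt{b\sigma}.$$

As $K\to\infty$, the numbers $\varepsilon,\sigma,r$ and $N/K$ tend to zero. We take $K$ so large that $N\le2N_*$ and $1/(2K)\le\tau\le\sigma$.

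With $\lambda(y)=\langle v,y-A'\rangle/\rho^2$, so that $\lambda(B)=1$ and $\lambda(A')=0$, define five affine functions:

$$W_+=1-\sigma+\frac{\langle\theta,y-B\rangle+z}h,\qquad W_-=1-\sigma-\tau+\frac{\langle\theta,y-B\rangle-z}h,$$

$$U_\pm=\lambda(y)-b\pm\frac{b(u-\bar u+r)}r,\qquad T=1+\frac{3\sigma}2+\frac{t-\bar t}r.$$

The gradients of $W_+$ and $W_-$ are orthogonal, and $\nabla T$ is orthogonal to the other four gradients. We have $(\varepsilon/h)^p=\varepsilon/K$ and $(\varepsilon/r)^p=\varepsilon N_*^{-q}(b\sigma)^{-p/2}$, while $\|\nabla U_\pm\|\le(\sqrt b+b)/r$. Hence, with $C$ depending only on $\nu$ and $b$,

$$\|\varepsilon\nabla W_\pm\|^p\le C\varepsilon\tau\le C\varepsilon\sigma,\qquad\|\varepsilon\nabla U_\pm\|^p\le C\varepsilon\sigma,\qquad\|\varepsilon\nabla T\|^p\le C\varepsilon\sigma.\tag{13}$$

At each point $x$ of the stage, one of the five functions, say $Z$, is declared *active*, and $Z(x)$ is called the *level*. The next point is $x-a\nabla Z$ with some $a>0$. This step lowers $Z$ by $a\|\nabla Z\|^2$.

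*Step 2: from $A$ to $B$.* At the first $K+2$ points, the active functions are $W_+,W_-,\dots,W_+,W_-$. The first $K$ steps lower the active function by $2\tau$, and the last two lower it by $3\sigma+\tau$. The levels are

$$2-\sigma-i\tau,\qquad i=0,\dots,K+1,$$

the last being $1+2\sigma$. The inactive one of $W_\pm$ is always at least $\tau$ below the level. Since $z=\frac h2(W_+-W_--\tau)$, we have $|z|\le2\sigma$. After these steps $W_+=1-\sigma$ and $W_-=1-\sigma-\tau$, so the point reached is $(B,0,\bar u,\bar t)$.

At each of the $K+2$ points, $y=B+sh\theta$ for some $s\in[0,1]$. The level is at least $(W_++W_-+\tau)/2=1-\sigma+s$ and at least $1+2\sigma$. By averaging, it is at least $1+s/2+\sigma/2$. On the other hand,

$$U_-\le U_+=\lambda(y)\le1+sh/\rho\le1+s/2,\qquad T=1+3\sigma/2.$$

Thus $U_\pm$ and $T$ are at least $\sigma/2$ below the level.

*Step 3: from $B$ to $A'$.* The active functions are now $T,U_+,T,U_-,T,U_+,\dots,T$, with $M+2$ steps for $T$ and $M+1$ steps for $U_\pm$. Each $T$-step lowers $T$ by $2\sigma$. Each $U_\pm$-step has $a=2\sigma\rho^2$, and so changes $y$ by $-2\sigma v$ and $u$ by $\mp2r$, except that the last one is half as long.

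Number the steps of each kind from $0$, and put $\lambda_i=1-2i\sigma$ for $0\le i\le M$, so that $\lambda_M=\sigma$. The values are as follows.

| Point | $\lambda(y)$ | Values of $U_+$ and $U_-$ | $T$ | Level |
|---|---|---|---|---|
| before $T$-step $i$ | $\lambda_i$ | $\lambda_i$ and $\lambda_i-2b$ | $\lambda_i+3\sigma/2$ | $\lambda_i+3\sigma/2$ |
| before $U$-step $i$ | $\lambda_i$ | $\lambda_i$ and $\lambda_i-2b$ | $\lambda_i-\sigma/2$ | $\lambda_i$ |
| before the last $T$-step | $0$ | both $-b$ | $\sigma/2$ | $\sigma/2$ |

In the first two rows, the value $\lambda_i$ belongs to $U_+$ for even $i$ and to $U_-$ for odd $i$.

At all these points $z=0$ and $y\in[B,A']$. The affine inequalities $W_\pm\le\lambda(y)-\sigma$ hold at $B$, and they hold at $A'$ by (a), so they hold on the segment. Hence every inactive function is at least $\sigma/2$ below the level.

The last step leads to $(A',0,\bar u-r,\bar t-(1+3\sigma)r)$, where $T=-3\sigma/2$. This is the first point of the next stage. During the stage, the level decreases strictly from $2-\sigma$ to $\sigma/2$.

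*Step 4: stepsizes and the choice of $K$.* Enumerate the points of all stages as $x^0,x^1,\dots$. If $Z$ is active at $x^k$, put $\varphi_k=\varepsilon Z(x^k)$ and $\gamma^k=\varepsilon\nabla Z$, with the $\varepsilon$ of that stage. Since each stage ends with a $T$-step, we have for all $k$

$$x^{k+1}=x^k-a_k\gamma^k,\qquad a_k>0,\qquad\langle\gamma^k,\gamma^{k+1}\rangle=0.\tag{14}$$

For the first $K$ steps of a stage, $a_k=\tau h^2/\varepsilon\le(h/K)^{1-\nu}\le1$. For its other steps, $k\ge K$ and, by (5),

$$a_k\le\frac{2b\sigma\rho^2}\varepsilon\le\frac{2b\rho^2}{N_*\varepsilon}=2bK^\beta(\rho^2h^{-\mu})^{1/q}.\tag{15}$$

Because $\{c_k\}$ is nondecreasing, the upper limit $\Gamma$ is unchanged when taken over even indices. By (c), there is $C_1\ge1/c_0$, independent of the stage, such that the right side of (15) is at most $C_1c_K$ for arbitrarily large even $K$. We use only such $K$. Then

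$$a_k\le C_1c_k,\qquad\forall k.\tag{16}$$

Restore the stage index, and write $\pi_j=\varepsilon_j\sigma_j$. For $j\ge2$ we choose $K_j$ so large that

$$r_j\le r_{j-1}/5,\qquad2\sigma_j\le\min_{i<j}h_i,\qquad2\varepsilon_j\le\pi_{j-1}/4,\tag{17}$$

and so large that each function $Z$ of stage $j$ satisfies

$$\varepsilon_jZ(x^l)\le\pi_{j-1}/4\qquad\text{at all points }x^l\text{ of earlier stages}.\tag{18}$$

To see that (18) can be met, note that the starting point of stage $j$ and the finitely many earlier points do not depend on $K_j$. We have $Z\le2$ at the starting point, and both $\varepsilon_j$ and $\varepsilon_j\nabla Z$ tend to zero as $K_j\to\infty$, the latter by (13).

By (17) and (13), $\{x^k\}$ is bounded, $\varphi_k$ decreases strictly to $0$, and $\gamma^k\to0$.

*Step 5: verification of (12).* Let $x^k$ belong to stage $i$ and have active function $Z$, and let $x^l$ belong to stage $j$. Then $E_{kl}=\varphi_l-\varepsilon_iZ(x^l)$.

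Suppose that $i=j$. If $Z$ is also active at $x^l$, both sides of (12) vanish. If the two active functions are $W_+$ and $W_-$, then $E_{kl}\ge\varepsilon_i\tau_i$. In all other cases $E_{kl}\ge\pi_i/2$, by Steps 2 and 3. So (12) follows from (13).

Suppose that $i<j$, and write $x^l=(y,z,u,t)$. By construction and (17),

$$y\in Y_i,\qquad|z|\le h_i,\qquad|u-\bar u_i+r_i|\le2\sum_{m>i}r_m\le r_i/2,\qquad t\le\bar t_{i+1}.$$

Using (a) and (b), we find that the functions of stage $i$ satisfy $W_\pm\le-\sigma_i$, $U_\pm\le-1$ and $T\le-3\sigma_i/2$ at $x^l$. Hence $E_{kl}\ge\pi_i$.

Suppose that $i>j$. Then (18) gives $E_{kl}\ge\pi_j/2-\pi_{i-1}/4\ge\pi_j/4$.

In the last two cases, $\|\gamma^k-\gamma^l\|^p\le C\pi_{\min\{i,j\}}$ by (13), since $\{\pi_j\}$ decreases. This establishes (12) with a uniform constant.

*Step 6: conclusion.* Let $f$ be $C_1$ times the function given by Lemma 2.4. The unconstrained problem for $f$ belongs to $\mathcal P_\nu$. By (14) and (16), formula (3) holds with

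$$\alpha_k=\frac{a_k}{C_1(1+2\varphi_k)}\in(0,c_k).$$

Consecutive gradients are orthogonal, so $x^{k+1}$ minimizes $f$ on the whole search line. Any minimizer $x$ on that line satisfies $f(x)=f(x^{k+1})+\langle\nabla f(x^{k+1}),x-x^{k+1}\rangle$. By convexity this forces $\nabla f(x)=\nabla f(x^{k+1})$, and Lemma 2.4 gives $x=x^{k+1}$. □

## 3. Main Results

We begin with gradients that are only Hölder continuous. Here we retain the term $f(y)-f(x^k)$ of Lemma 2.1 (iii), which is discarded in the proof in [15]. It shows that the distance to a solution can increase only when $D_k>\Delta_k$.

**Theorem 3.1.** *Let $1/3<\nu<1$, let problem (1) belong to $\mathcal P_\nu$, and suppose that*

$$\sum_{k\ge1}\frac1k\Big(\frac{c_k}{k^\beta}\Big)^q<\infty.\tag{19}$$

*Then every sequence generated by (3) and (4) converges to a point of $\Omega^*$, and $f(x^k)-f^*=o(k^{-\nu})$.*

*Proof.* If $D_k>\Delta_k$, then Lemma 2.1 (ii) gives

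$$D_k\le D_k^{p/2}\Delta_k^{1-p/2}\le Cc_k^{p/2}\delta_k\Delta_k^{1-p/2}.$$

So, whether or not $D_k>\Delta_k$, Lemma 2.1 (iii) yields for all $y\in\Omega^*$

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+e_k,\qquad e_k:=Cc_k^q\delta_k\Delta_k^{1-p/2}.\tag{20}$$

Since $2<p<4$, we have $\delta_k\Delta_k^{1-p/2}\le\int_{\Delta_{k+1}}^{\Delta_k}t^{1-p/2}dt$, and the integrand is integrable at zero. By Lemma 2.2 (i) and (5),

$$\sum_{2^m\le k<2^{m+1}}e_k\le Cc_{2^{m+1}}^q\Delta_{2^m}^{2-p/2}\le C\Big(\frac{c_{2^{m+1}}}{2^{(m+1)\beta}}\Big)^qR_{2^m}^\mu.$$

Because $\{c_k\}$ is nondecreasing, (19) implies $\sum_m(c_{2^m}2^{-m\beta})^q<\infty$. Summing over all $m$ with $2^m\le K$, we obtain

$$\sum_{k\le K}e_k\le e_0+CR_K^\mu.\tag{21}$$

Now (20) and (21) give $R_K^2\le C+CR_K^\mu$. As $\mu<2$, the sequence $\{R_K\}$ is bounded. Then $\sum_ke_k<\infty$ by (21), and Lemma 2.2 (ii) applies. □

Condition (19) holds for constant bounds and, more generally, when $c_k=O(k^\beta/\ln k)$.

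For $\nu=1$ and $c_k$ of order $\sqrt k$, the preceding argument fails for two reasons: the series (19) diverges, and $\mu=2$. The conclusion nevertheless remains true. This is our principal convergence theorem, and it contains [15, Theorem 3.3].

**Theorem 3.2.** *Let $f$ be convex with Lipschitz continuous gradient on $\Omega\subseteq R^n$, and let $\Omega^*\ne\emptyset$. If $c_k=O(\sqrt k)$, then every sequence generated by (3) and (4) converges to a point of $\Omega^*$, and $f(x^k)-f^*=o(1/k)$.*

*Proof.* Here $p=2$. Parts (ii) and (iii) of Lemma 2.1 give

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+C(k+1)\delta_k\qquad\text{whenever }y\in\Omega,\ f(y)\le f(x^k).\tag{22}$$

By Lemma 2.2 (ii), it suffices to prove that $\sum_k(k+1)\delta_k<\infty$. Fix $x^*\in\Omega^*$.

*Step 1: the values converge to $f^*$.* From (22) and $\sum_k\delta_k\le\Delta_0$ we get $\|x^k-x^*\|^2\le C(k+1)$. Convexity and Lemma 2.1 (i) then give $\Delta_k^2\le C(k+1)\delta_k$. Hence $\sum_k\Delta_k^2/(k+1)<\infty$, and the monotone sequence $\{\Delta_k\}$ tends to zero.

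*Step 2: reduction to distances from sublevel sets.* Define

$$k_0=0,\qquad\varepsilon_j=\Delta_{k_j},\qquad k_{j+1}=\min\{k\mid\Delta_k\le\varepsilon_j/2\},\qquad N_j=k_{j+1}-k_j.$$

Choose $i_j\in[k_j,k_{j+1})$ with $\delta_{i_j}\le\varepsilon_j/N_j$, and put

$$y^j=x^{i_j},\qquad S_j=\{y\in\Omega\mid f(y)\le f^*+\varepsilon_j/4\},\qquad h_j=\operatorname{dist}(y^j,S_j)>0.$$

The closed convex set $S_j$ contains $x^*$ and every $y^l$ with $l\ge j+2$.

Since $\Delta_{i_j}>\varepsilon_j/2$, convexity and Lemma 2.1 (i), applied to the point of $S_j$ nearest to $y^j$, give

$$\varepsilon_j/4\le C_0\max\{\varepsilon_j/N_j,\ (\varepsilon_j/N_j)^{1/2}h_j\}.$$

Thus $N_j\varepsilon_j\le C(\varepsilon_j+h_j^2)$. Let $\Theta_J=1+\sum_{j\le J}h_j^2$. Using $k_{j+1}=\sum_{i\le j}N_i$ and $\varepsilon_{j+1}\le\varepsilon_j/2$, we obtain

$$\sum_{k<k_{J+1}}(k+1)\delta_k\le\sum_{j\le J}k_{j+1}\varepsilon_j\le2\sum_{i\le J}N_i\varepsilon_i\le C\Theta_J.\tag{23}$$

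Together with (22), this implies

$$\|x^k-x^*\|^2\le C\Theta_J\qquad\text{for }k\le k_{J+1}.\tag{24}$$

It remains to show that $\{\Theta_J\}$ is bounded. Suppose instead that $\Theta_J\to\infty$.

*Step 3: no single term dominates $\Theta_J$.* We claim that $h_j^2/\Theta_j\to0$. Otherwise this ratio stays away from zero along a subsequence. Put $r_j=\|y^j-x^*\|\ge h_j$. Along the subsequence $r_j\to\infty$, and $h_j/r_j$ stays away from zero by (24). Passing to a further subsequence, we may assume that $v^j:=(y^j-x^*)/r_j$ converges to some $v$.

For fixed $j$ and large $l$ in the subsequence, $x^*+r_jv^l\in[x^*,y^l]\subseteq S_j$. Hence $x^*+r_jv\in S_j$, and so $h_j/r_j\le\|v^j-v\|\to0$. This contradiction proves the claim. Since $\Theta_J$ increases to infinity, it follows that

$$\bar h_J^{\,2}/\Theta_J\to0,\qquad\text{where }\bar h_J:=\max_{j\le J}h_j.\tag{25}$$

*Step 4: the small terms cannot make up $\Theta_J$.* Fix $J$ and $m\le J$, and consider the nonnegative sequence $\|x^k-y^m\|^2$, $0\le k\le i_m$. Its first term is at most $C\Theta_J$ by (24). The sum of its positive increments is at most $C\Theta_J$ by (22) and (23). Hence its total variation, and that of each of its subsequences, is at most $V:=C\Theta_J$, where we take $C\ge1$.

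Let $h=2^{-s}\bar h_J$ with an integer $s\ge1$. Consider, in their natural order, the points $y^j$ for which $j\le J$ has a fixed parity and $h<h_j\le2h$. Their pairwise distances are at least $h$, because $y^l\in S_j$ for $l\ge j+2$. They satisfy (9) with the above $V$, and $V\ge h^2$. Applying Lemma 2.3 to both parities gives

$$\sum_{j\le J:\ h<h_j\le2h}h_j^2\le Ch^2\Big(\frac{\Theta_J}{h^2}\Big)^{1-\eta}=C\,4^{-s\eta}\,\Theta_J\Big(\frac{\bar h_J^{\,2}}{\Theta_J}\Big)^\eta.$$

Summing over $s$ and using (25), we find that

$$\Theta_J-1\le C\Theta_J\big(\bar h_J^{\,2}/\Theta_J\big)^\eta=o(\Theta_J).$$

This contradicts $\Theta_J\to\infty$. Therefore $\{\Theta_J\}$ is bounded, and (23) gives the required summability. □

We turn to sharpness. The next theorem shows that the bound in Theorem 3.2 cannot be multiplied by any factor tending to infinity. It also shows that for $\nu<1$ the critical order $k^\beta$ is already too large.

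**Theorem 3.3.** *Let $\nu\in(0,1]$, and let $\{c_k\}$ be positive and nondecreasing. Suppose that $\Gamma=\infty$, or that $\nu<1$ and $\Gamma>0$. Then there are an unconstrained problem in $\mathcal P_\nu$ and a starting point for which (3) and (4) generate a unique sequence, and this sequence is bounded and not convergent. One can take $n=4$ if $\Gamma=\infty$ or $\nu\le1/3$. In the remaining case $n$ depends only on $\nu$.*

*Proof.* It suffices to find data satisfying Lemma 2.5 for which $\{A_j\}$ does not converge.

*Case 1: $\Gamma=\infty$ or $\nu\le1/3$.* Take $d=1$ and

$$\theta_j=(-1)^j,\qquad h_j=4^{-j},\qquad A_j=\theta_j(1+4h_j).$$

Then $B_j=\theta_j(1+3h_j)$ and $Y_j\subseteq[-1-h_j,1+h_j]$, which gives (a). The set $Y_j$ lies between $A_{j+1}$ and $B_j$, so (b) holds with $b=4$. If $\nu\le1/3$, then $\mu\le0$ and $\rho_j^2h_j^{-\mu}\le\rho_j^2\le9$. Thus (c) holds in either situation. The sequence $\{A_j\}$ accumulates at both $1$ and $-1$.

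*Case 2: $1/3<\nu<1$ and $\Gamma>0$.* Since $0<\mu<2$, there is a positive integer $m$ with $1/2+2/m\le1/\mu$. If $\kappa\in(0,1]$ is small enough, a comparison of surface areas shows that, for every $l$, the unit sphere of $R^{m+1}$ cannot be covered by $l-1$ balls of radius $\kappa l^{-1/m}$ centered on it. We can therefore choose unit vectors $\xi_1,\xi_2,\dots\in R^{m+1}$ successively so that

$$\|\xi_l-\xi_j\|\ge\kappa l^{-1/m}\qquad\text{for }j<l.$$

Take $d=m+3$ and

$$A_j=\big(j^{-1/2}\xi_j,\ (-1)^jj^{-1/2},\ \sin\ln j\big),\qquad\theta_j=(\xi_j,0,0),\qquad h_j=\frac{\kappa^2}{96}\,j^{-1/\mu}.$$

The last coordinate of $A_j$ does not converge.

Let $l>j$ and $y\in\{A_l,B_l\}$. The first block of $y$ is $s\xi_l$ with $0\le s\le l^{-1/2}$. If $l\ge4j$, then $\langle\theta_j,A_j-y\rangle\ge j^{-1/2}/2\ge3h_j$. If $l<4j$, then $\langle\xi_j,\xi_l\rangle\le1-\kappa^2j^{-2/m}/32$, and so

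$$\langle\theta_j,A_j-y\rangle\ge\frac{\kappa^2}{32}\,j^{-1/2-2/m}\ge3h_j.$$

Passing to convex combinations proves (a).

The first $m+2$ coordinates of $v_j$ form a vector of norm at most $4j^{-1/2}$, and its last coordinate has absolute value at most $1/j$. Its coordinate number $m+2$ has absolute value at least $j^{-1/2}$. Hence $j^{-1/2}\le\rho_j\le5j^{-1/2}$, so $\rho_j^2h_j^{-\mu}$ is bounded and (c) holds.

Finally, for $y\in Y_j$, the first $m+2$ coordinates of $y-A_{j+1}$ form a vector of norm at most $4j^{-1/2}$, and the last one has absolute value at most $2$. Therefore $\langle v_j,y-A_{j+1}\rangle\le18/j\le18\rho_j^2$, which is (b) with $b=38$. □

Call a positive nondecreasing sequence $\{c_k\}$ *admissible for $\mathcal P_\nu$* if, for every problem in $\mathcal P_\nu$, every sequence generated by (3) and (4) converges to a solution. The three theorems combine as follows.

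**Theorem 3.4.** (i) *A positive nondecreasing sequence $\{c_k\}$ is admissible for $\mathcal P_1$ if and only if $c_k=O(\sqrt k)$.*

(ii) *Let $0<\nu<1$, $c>0$ and $s\ge0$. The sequence $c_k=c(k+1)^s$ is admissible for $\mathcal P_\nu$ if and only if*

$$s<\frac{\nu(3\nu-1)}{3\nu+1}.$$

(iii) *For $0<\nu\le1$, a positive constant sequence is admissible for $\mathcal P_\nu$ if and only if $\nu>1/3$.*

*Proof.* Since $\beta(1)=1/2$, part (i) follows from Theorems 3.2 and 3.3. In (ii), if $s<\beta$, then $\nu>1/3$ and (19) holds, so Theorem 3.1 applies. If $s\ge\beta$, then $\Gamma>0$, so Theorem 3.3 applies. Part (iii) follows from (i) and from (ii) with $s=0$. □

## 4. Concluding Remarks

The choice of the stepsize bound was raised as an issue at the end of [15]. For solvable convex problems in $R^n$ with Lipschitz gradient, Theorem 3.4 shows that $c_k=c\sqrt{k+1}$ guarantees convergence for every $c>0$, without knowledge of $L$, and that no faster order of growth does.

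The proofs of Theorems 3.1 and 3.2 use only two properties of the search: $\alpha_k\in[0,c_k]$, and $f(x^{k+1})\le f(x^k(\alpha))$ for all $\alpha\in[0,c_0]$. So it is enough to search exactly on a fixed interval and to accept any stepsize up to $c_k$ that does at least as well.

Two points are not settled here. For $1/3<\nu<1$, our results do not cover bounds with $c_k=o(k^\beta)$ for which the series (19) diverges; no power bound is of this kind. We also do not claim that the dimensions in Theorem 3.3 are the smallest possible.
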